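# Undecidability of the Existence of Linear Distributed Observers over Jointly Connected Switching Networks and an Application

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time distributed observer of Liu and Huang converges over every jointly connected switching network if the leader's system matrix has spectral radius at most one. In this paper, we study when this restriction can be removed by a linear observer designed for a given finite set of digraphs. The observer may have any finite order, but its gains depend only on the current neighbor sets and its free response is bounded. The network may suffer total outages, and its connectivity period is unknown. We first show that either no exponentially unstable leader can be observed, or every leader can be observed in finite time. For digraphs rooted at the leader, we then give an exact algebraic condition for the second case. This condition always holds for two digraphs, can fail for three, and is undecidable for four. Where it holds, the order needed for the scalar leader $v(t+1)=2v(t)$ is not bounded by any computable function of the number of followers. Existence remains undecidable without outages. As an application, solvability of the cooperative output regulation problem by linear control laws of this kind is undecidable, even for scalar followers.

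## I. Introduction

A distributed observer enables each of $N$ followers to reconstruct, from the messages of its neighbors, the state of a leader system
$$v(t+1)=Sv(t),\qquad v\in\mathbb R^q. \tag{1}$$
For switching networks, such observers go back to the continuous-time design in [1]. Liu and Huang [2] treated (1) by the observer
$$\eta_i(t+1)=S\sum_{j=0}^N\omega_{ij}(t)\eta_j(t),\qquad \eta_0=v, \tag{2}$$
where the $\omega_{ij}(t)$ are local averaging weights. They proved exponential convergence over every jointly connected switching network, provided that $\rho(S)\le1$. Their design uses neither the switching signal nor its connectivity period. They also gave a bilinear adaptive version in which the followers estimate $S$.

Several designs allow exponentially unstable leaders. In continuous time, [3] admits a degree of instability that depends on the network and its connectivity period, for undirected follower graphs. The design in [4] needs no spectral restriction, but it assumes periodic switching and a path condition, and its gains use the whole current digraph. In discrete time, [5] tolerates link failures if each node regularly hears a parent in a fixed acyclic digraph. The nonlinear observer in [6] compares time stamps and handles every $S$ over jointly strongly connected networks.

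These are sufficient conditions. They leave open the following question about the setting of [2], where the network switches within a finite set of digraphs and the compensators are linear. *For which sets of digraphs is the condition $\rho(S)\le1$ really needed?*

We consider all finite-order linear observers whose gains depend only on the current neighbor sets and whose free response is bounded. Like (2), an observer must work for every jointly connected signal, including signals with total outages. We obtain the following results.

1. Either $\rho(S)\le1$ is necessary, or every leader has a finite-time observer (Theorem 1).
2. If all the digraphs are rooted at the leader, the second case occurs exactly when $1$ lies in certain explicit spaces of noncommutative polynomials (Theorem 2). This is always so for two digraphs (Corollary 1), but not for three (Section V).
3. For rooted digraphs without outages, the same condition decides whether an asymptotically stable linear observer can serve all leaders while using $S$ only in the gains applied to $v$ (Theorem 3).
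4. For four rooted digraphs the condition is undecidable, and the required order has no computable bound (Theorem 4).

Thus no algorithmically checkable condition on the digraphs can describe exactly when the restriction in [2] is removable.

By comparison, it is decidable whether a finite set of stochastic matrices achieves consensus [7], and whether some unrestricted algorithm solves consensus over a finite set of digraphs [8]. Undecidability is known for the boundedness of matrix products [9], where the matrices are given, and for network coding [10]. Here the input consists of unweighted digraphs alone, and the gains are free. Our use of idempotent operators with vanishing products as an obstruction is inspired by the algebras of nonlocal games [11], [12], although no result from that theory is needed.

Section II contains the technical lemmas, and Section III the results on observers. Section IV applies them to cooperative output regulation. An example follows in Section V, and Section VI concludes.

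*Notation.* $\mathbb Z^+$ is the set of nonnegative integers, $\rho(\cdot)$ is the spectral radius, $\otimes$ is the Kronecker product, and $\mathrm{col}(\cdot)$ stacks its arguments. $\mathbb 1[\cdot]$ is the indicator of a statement, and $|w|$ is the length of a word $w$. Terms concerning digraphs and machines are collected in the Appendix.

## II. Some Technical Lemmas

Let $\mathcal G_p$, $p\in\mathcal P=\{1,\dots,n_0\}$, be digraphs on the nodes $0,1,\dots,N$, with node $0$ as the leader. Let $\mathcal G_0$ be the digraph without edges, which represents an outage, and let $\mathcal P_0=\mathcal P\cup\{0\}$. The neighbor set of node $i$ in $\mathcal G_p$ is $\mathcal N_i(p)$.

A digraph is *rooted* if every node is reachable from node $0$. As in [2], a signal $\sigma:\mathbb Z^+\to\mathcal P_0$ is *jointly connected* if, for some $T\ge0$, the union $\bigcup_{s=0}^T\mathcal G_{\sigma(t+s)}$ is rooted for all $t$. Let $\mathcal J$ be the set of all such signals, and let $\mathcal C$ be the set of all signals with values in $\mathcal P$. We use one or the other of two assumptions.

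**Assumption 1.** The union of $\mathcal G_1,\dots,\mathcal G_{n_0}$ is rooted.

**Assumption 2.** Each of $\mathcal G_1,\dots,\mathcal G_{n_0}$ is rooted.

Consider the compensators
$$\xi_i(t+1)=\sum_{j=0}^N\Gamma_{ij}\big(\mathcal N_i(\sigma(t))\big)\,\xi_j(t),\qquad \eta_i=H_i\xi_i,\qquad i=1,\dots,N, \tag{3}$$
where $\xi_0=v$ and $\Gamma_{ij}(\nu)=0$ unless $j\in\nu\cup\{i\}$. The gains and the dimensions are otherwise arbitrary. With $\xi=\mathrm{col}(\xi_1,\dots,\xi_N)$, we write (3) as
$$\xi(t+1)=\Phi_{\sigma(t)}\xi(t)+\Psi_{\sigma(t)}v(t),\qquad \eta_i=\bar H_i\xi .$$
Note that $\Phi_0$ is block diagonal and $\Psi_0=0$. The *order* of (3) is $d=\dim\xi$.

We call (3) an *observer for $S$ over* a set of signals if, for each of these signals and all initial conditions,

- $\eta_i(t)-v(t)\to0$ for every $i$, and
- $\xi$ is bounded when $v=0$.

The second requirement is also part of Problem 1 in [2]. The observer is *finite-time* if its errors are eventually zero. By [2, Theorem 1], system (2) with unit edge weights is an observer over $\mathcal J$ whenever $\rho(S)\le1$.

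For a word $w=p_1\cdots p_k$, let $\Phi_w=\Phi_{p_1}\cdots\Phi_{p_k}$, and similarly for other indexed families. The signal *generated* by $w$ repeats $p_k,\dots,p_1$ periodically. If an observer works for this signal, boundedness gives
$$\rho(\Phi_w)\le1. \tag{4}$$

Let $Sv_\lambda=\lambda v_\lambda$ with $v_\lambda\ne0$ and $|\lambda|\ge1$. Define $M_p$, $\beta_w$ and $L_i$ by
$$M_p=\begin{bmatrix}\Phi_p/\lambda&\Psi_pv_\lambda/\lambda\\0&1\end{bmatrix},\qquad M_w=\begin{bmatrix}\lambda^{-|w|}\Phi_w&\beta_w\\0&1\end{bmatrix},\qquad L_i=\begin{bmatrix}\bar H_i&-v_\lambda\end{bmatrix}.$$
If $v(0)=v_\lambda$ and $w=\sigma(t-1)\cdots\sigma(0)$, then
$$\eta_i(t)-v(t)=\lambda^tL_iM_w\,\mathrm{col}(\xi(0),1). \tag{5}$$

We quote three classical results.

**Proposition 1.**

(i) (Levitzki; see [13].) In a multiplicative semigroup of nilpotent $d\times d$ complex matrices, every product of $d$ elements is zero.

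(ii) (Berger and Wang [14].) If all products of a finite set of matrices have spectral radius at most one, then $\limsup_k\mu_k^{1/k}\le1$, where $\mu_k$ is the largest norm of a product of length $k$.

(iii) (Minsky [15].) It is undecidable whether a two-counter machine started with zero counters halts. $\Box$

The first lemma turns convergence into an exact identity.

**Lemma 1.** Fix the alphabet $\mathcal P$ or $\mathcal P_0$, and a word $u$ with $\rho(\Phi_u)<|\lambda|^{|u|}$. Suppose the errors of (3) tend to zero, for all initial conditions, under every signal generated by a word $wu^n$ with $n\ge1$. Then there is $z\in\mathbb C^d$ such that
$$L_iM_w\,\mathrm{col}(z,1)=0\quad\text{for all } i \text{ and all words } w. \tag{6}$$

*Proof:* The powers $M_u^n$ converge to $\left[\begin{smallmatrix}0&z\\0&1\end{smallmatrix}\right]$ for some $z$. Fix $w$. The upper left block of $M_wM_u^n$ tends to zero. Hence, for large $n$, this matrix has a unique fixed vector of the form $\mathrm{col}(z_n,1)$, and these vectors converge to $M_w\,\mathrm{col}(z,1)$.

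Apply the signal generated by $wu^n$ with $\xi(0)=z_n$ and $v(0)=v_\lambda$. Complex initial conditions are permitted by linearity. By (5), the error at every multiple $t$ of the period is $\lambda^tL_i\,\mathrm{col}(z_n,1)$. Since $|\lambda|\ge1$, convergence forces $L_i\,\mathrm{col}(z_n,1)=0$. Letting $n\to\infty$ gives (6). $\Box$

Now let $\mathcal A$ be the complex algebra of polynomials in noncommuting variables $Y_p$, $p\in\mathcal P$, subject to the single relation $\sum_pY_p=1$. For a follower $i$ and a neighbor set $\nu$ that it has in some $\mathcal G_p$, $p\in\mathcal P$, put
$$Y_{i,\nu}=\sum_{p\in\mathcal P:\ \mathcal N_i(p)=\nu}Y_p .$$
A *route* of length $k$ from $i$ is a sequence of such pairs $(i_1,\nu_1),\dots,(i_k,\nu_k)$ with
$$i_1=i,\qquad i_{l+1}\in\nu_l\cup\{i_l\}\ \ (l<k),\qquad 0\in\nu_k .$$
It traces a message backward in time to the leader. Its *weight* is $Y_{i_1,\nu_1}\cdots Y_{i_k,\nu_k}$. Let $W_i^k$ be the span of the weights of the routes from $i$ of length at most $k$, and let $W_i=W_i^\infty=\bigcup_kW_i^k$. We call
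$$1\in W_i,\qquad i=1,\dots,N, \tag{7}$$
the *route condition*. It depends on the digraphs alone.

**Lemma 2.** For any compensator (3), even with complex gains, the entries of $\sum_{w\in\mathcal P^k}\bar H_i\beta_wY_w$ lie in $W_i^k$. Consequently, if (6) holds for words over $\mathcal P$, and $\psi$ is a linear functional on $\mathcal A$ with $\psi(1)=1$ and $\psi(W_i)=0$, then
$$\lambda^kv_\lambda=\sum_{w\in\mathcal P^k}\psi(Y_w)\,\bar H_i\Phi_wz,\qquad k\ge0. \tag{8}$$

*Proof:* For $w=p_1\cdots p_k$, we have $\beta_w=\sum_{h=1}^k\lambda^{-h}\Phi_{p_1}\cdots\Phi_{p_{h-1}}\Psi_{p_h}v_\lambda$. Thus $\bar H_i\beta_w$ is the sum, over $h\le k$ and sequences of followers $i=i_1,\dots,i_h$, of the terms
$$\lambda^{-h}H_i\Gamma_{i_1i_2}(\nu_1)\cdots\Gamma_{i_h0}(\nu_h)v_\lambda,\qquad \nu_l=\mathcal N_{i_l}(p_l).$$
Such a term depends only on the pairs $(i_l,\nu_l)$, and it vanishes unless they form a route. The sum of $Y_w$ over the words that produce a given route is its weight times $(\sum_pY_p)^{k-h}=1$. This proves the first claim.

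Equation (6) reads $v_\lambda=\lambda^{-k}\bar H_i\Phi_wz+\bar H_i\beta_w$. Multiplying by $\psi(Y_w)$ and summing over $w\in\mathcal P^k$ gives (8). $\Box$

The algebra $\mathcal A$ records the order of events but not their times. The next lemma will restore the times. Let $V_k$ be the real vector space with the strictly increasing $k$-tuples of rational numbers as a basis, so that $V_0=\mathbb R$. Let $\partial_l:V_k\to V_{k-1}$ delete the $l$th entry.

**Lemma 3.** There exist $c_k\in V_k$, $k\ge0$, with $c_0=1$ and $\partial_lc_k=c_{k-1}$ for $l=1,\dots,k$.

*Proof:* We adapt Moore's filling argument for simplicial groups [16]. Given $c_0,\dots,c_{k-1}$, we construct $x_0=0,x_1,\dots,x_k\in V_k$ with $\partial_jx_l=c_{k-1}$ for $j\le l$. Then $c_k=x_k$ has the required property.

Given $x_{l-1}$, let $r=c_{k-1}-\partial_lx_{l-1}$. For $j<l$, the identity $\partial_j\partial_l=\partial_{l-1}\partial_j$ gives $\partial_jr=c_{k-2}-\partial_{l-1}c_{k-1}=0$.

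Form $r^+\in V_k$ by inserting a new $l$th entry into each tuple $(t_1,\dots,t_{k-1})$ of $r$. If $l<k$, insert $t_l-\delta$, with one sufficiently small rational $\delta>0$ for all tuples. If $l=k$, append one sufficiently large integer to all tuples. Then $\partial_lr^+=r$. For $j<l$, the new entry does not depend on $t_j$. Hence $\partial_jr^+$ is a linear image of $\partial_jr$ and is zero. Thus $x_l=x_{l-1}+r^+$ completes the step. $\Box$

The last lemma encodes computation. Words over the letters $a,b,\bar a,\bar b$ will be read as polynomials in two noncommuting variables $a,b$, with $\bar a=1-a$ and $\bar b=1-b$.

**Lemma 4.** From a two-counter machine $\mathcal M$ one can compute a regular language $\mathcal L$ of nonempty words over $\{a,b,\bar a,\bar b\}$, containing the word $\bar b$, with the following properties.

(i) If $\mathcal M$ halts, then $1$ is a linear combination of words of $\mathcal L$.

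(ii) Let $\kappa\le\infty$, and suppose that $\mathcal M$ does not halt or that one of its counters exceeds $\kappa$. Then there are a vector space $\mathcal F$ with the $\ell^1$ norm of a basis, a basis vector $\varepsilon$, and operators $\mathbf a,\mathbf b$ of norm at most one, such that every word of $\mathcal L$ of length at most $\kappa$, evaluated at $(\mathbf a,\mathbf b)$, annihilates $\varepsilon$.

*Proof:* We first make $\mathcal M$ change one coordinate at a time. Use vectors $n\in(\mathbb Z^+)^m$ with a $0/1$ flag for each state, a $0/1$ flag for each transition, and two coordinates that hold twice the counter values. From $n=0$, raise the flag of the initial state. Execute a transition $e$ from state $s$ to state $s'\ne s$ in six moves:

| Raised flags | Counter coordinates | Move |
|---|---|---|
| $s$ | both even | raise the applicable $e$ |
| $s,e$ | both even | apply the $\pm1$ of $e$ |
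| $s,e$ | one odd | lower $s$ |
| $e$ | one odd | raise $s'$ |
| $s',e$ | one odd | apply the $\pm1$ of $e$ again |
| $s',e$ | both even | lower $e$ |

This defines a partial map $f$ on $(\mathbb Z^+)^m$ that adds or subtracts a unit vector $\mathbf e_j$. It is undefined on the set $\mathcal H$ of vectors whose only raised flag is the halting state. The orbit of $0$ reaches $\mathcal H$ if and only if $\mathcal M$ halts.

Encode $n$ by the word $[n]=ba^{n_1}ba^{n_2}\cdots ba^{n_m}ba$. Let $\mathcal L$ consist of the following three types of words:

1. $b^j\bar b$ for $0\le j\le m$, and $b^{m+1}\bar a$;
2. $[n]$ with $\bar a$ inserted after its $j$th letter $b$, whenever $f(n)=n+\mathbf e_j$ or $f(n+\mathbf e_j)=n$;
3. $[n]$ for $n\in\mathcal H$.

The conditions on $n$ are Boolean combinations of the tests $n_l=0$, $n_l=1$, and "$n_l$ is even". Hence $\mathcal L$ is regular, and an automaton for it can be computed.

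*Part (i).* The words of type 1 sum to $1-[0]$, and a word of type 2 equals $[n]-[n+\mathbf e_j]$. If the orbit of $0$ ends at $n^*\in\mathcal H$, telescoping puts $[0]-[n^*]$ in the span of $\mathcal L$. Since $[n^*]\in\mathcal L$, this span contains $1$.

*Part (ii).* Let $\phi(n)=0$ if the orbit of $n$ reaches $\mathcal H$ with all coordinates at most $\kappa$ throughout, and let $\phi(n)=1$ otherwise. By hypothesis, $\phi(0)=1$.

As a basis of $\mathcal F$, take the empty word $\varepsilon$ and all words over $\{a,b\}$ that end in $a$ and contain at most $m$ letters $b$. Let $\mathbf a$ and $\mathbf b$ prepend their letters, with two exceptions. First, $\mathbf b\varepsilon=\varepsilon$. Second, if $u$ already has $m$ letters $b$, then $\mathbf bu=\phi(n)\varepsilon$ when $bu=[n]$ for some $n$, and $\mathbf bu=0$ otherwise.

Both operators have norm at most one, and $[n]$ maps $\varepsilon$ to $\phi(n)\varepsilon$. Words of type 1 annihilate $\varepsilon$ because $\mathbf b\varepsilon=\varepsilon$ and $\phi(0)=1$. A word of type 2 or 3 of length at most $\kappa$ involves only vectors with coordinates at most $\kappa$. Hence $\phi(n)=\phi(n+\mathbf e_j)$ for type 2, and $\phi(n)=0$ for type 3. These words therefore annihilate $\varepsilon$ too. $\Box$

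## III. Existence of Linear Distributed Observers

We first characterize the existence of the two kinds of observers, and then show that the characterization cannot be made algorithmic.

### A. Distributed Observer

**Theorem 1.** Under Assumption 1, suppose that some $S$ with $\rho(S)>1$ has an observer over $\mathcal J$. Then every real square matrix $S'$ has a finite-time observer over $\mathcal J$.

*Proof:* Let $d$ be the order of the given observer, and choose an eigenvalue $\lambda$ of $S$ with $|\lambda|>1$. Call a word over $\mathcal P_0$ *rooted* if the union of its digraphs is rooted. Such a word generates a signal in $\mathcal J$ and so satisfies (4). By Lemma 1 with any rooted word $u$, identity (6) holds for all words over $\mathcal P_0$.

Let $\Pi$ be the spectral projector of $\Phi_0$ for $\lambda$, with $\Pi=0$ if $\lambda$ is not an eigenvalue of $\Phi_0$. It is a polynomial in $\Phi_0$, so it is block diagonal, with blocks $\Pi_j$. Replace $\Gamma_{ij}(\nu)$ by $\Gamma_{ij}(\nu)\Pi_j$ for $j\ge1$. This gives a compensator of the form (3) with complex gains, whose matrices are
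$$\tilde\Phi_p=\Phi_p\Pi,\qquad \tilde M_p=M_p\,\mathrm{diag}(\Pi,1).$$
The matrix $\mathrm{diag}(\Pi,1)$ is the spectral projector of $M_0=\mathrm{diag}(\Phi_0/\lambda,1)$ for the eigenvalue $1$, so it is a polynomial in $M_0$. Hence each $\tilde M_w$ is a linear combination of matrices $M_{w'}$, and (6) also holds for $\tilde M_w$.

Next, let $w=p_1\cdots p_k$ be rooted. It stays rooted when zeros are inserted, so (4) gives
$$\big|\mathrm{tr}\big(\Phi_{p_1}\Phi_0^{T_1}\cdots\Phi_{p_k}\Phi_0^{T_k}\big)\big|\le d\qquad\text{for all }T_1,\dots,T_k\in\mathbb Z^+.$$
Since $\Pi$ is a fixed polynomial in $\Phi_0$, the function
$$g(T)=\mathrm{tr}\big(\Phi_{p_1}\Phi_0^T\Pi\,\Phi_{p_2}\Pi\cdots\Phi_{p_k}\Pi\big),$$
in which $\Phi_0^T$ is the $T$th power, is bounded on $\mathbb Z^+$. It also equals $\lambda^T$ times a polynomial in $T$. Thus $g=0$, and in particular $\mathrm{tr}\,\tilde\Phi_w=g(0)=0$.

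Rooted words are closed under concatenation. So the corresponding matrices $\tilde\Phi_w$ form a semigroup, and all their powers have zero trace. They are therefore nilpotent. Proposition 1(i) and (6) now give
$$\tilde\Phi_w=0,\qquad \bar H_i\tilde\beta_w=v_\lambda \tag{9}$$
whenever $w$ is a concatenation of $d$ rooted words.

Finally, choose a row vector $y$ with $yv_\lambda=1$. For the leader $v'(t+1)=S'v'(t)$, use
$$\xi'(t+1)=\big(\lambda^{-1}\tilde\Phi_{\sigma(t)}\otimes S'\big)\xi'(t)+\big(\tilde\beta_{\sigma(t)}\otimes S'\big)v'(t),\qquad \eta_i'=\mathrm{Re}\big((y\bar H_i\otimes I)\xi'\big).$$
After real and imaginary parts are separated, this has the form (3). With $w=\sigma(t-1)\cdots\sigma(0)$, its solution is
$$\xi'(t)=\big(\lambda^{-t}\tilde\Phi_w\otimes S'^{\,t}\big)\xi'(0)+\tilde\beta_w\otimes v'(t).$$
If $\sigma$ is jointly connected with constant $T$ and $t\ge d(T+1)$, then (9) gives $\eta_i'(t)=v'(t)$. It also gives $\xi'(t)=0$ when $v'=0$. $\Box$

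**Theorem 2.** Under Assumption 2, the following statements are equivalent.

(a) Some $S$ with $\rho(S)>1$ has an observer over $\mathcal J$.

(b) Every $S$ has a finite-time observer over $\mathcal J$.

(c) The route condition (7) holds.

Moreover, if the observer in (a) has order $d$, then $1\in W_i^d$ for all $i$.

*Proof:* Clearly (b) implies (a). Suppose (a) holds. Every letter of $\mathcal P$ is a rooted word, so (9) gives $y\bar H_i\tilde\beta_w=1$ for all $w\in\mathcal P^d$. By Lemma 2,
$$1=\sum_{w\in\mathcal P^d}Y_w=\sum_{w\in\mathcal P^d}y\bar H_i\tilde\beta_wY_w\in W_i^d .$$

Now suppose (c) holds, and fix $i$. Write $1$ as a finite combination of weights of routes $\pi$ from $i$, with coefficients $\alpha_\pi$. By taking real parts, we may assume these are real. In the free algebra on the $Y_p$, the two sides differ by a finite combination of terms $g(\sum_pY_p-1)g'$ with monomials $g,g'$. Let $K$ bound all the degrees involved.

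Take $c_0,\dots,c_K$ from Lemma 3, and relabel the finitely many rationals occurring in them as $1,\dots,\tau$ in increasing order. Write $c_k(t_1,\dots,t_k)$ for the coefficients of $c_k$. Map polynomials of degree at most $K$ linearly to functions of $(p_1,\dots,p_\tau)\in\mathcal P^\tau$ by
$$Y_{r_1}\cdots Y_{r_k}\ \longmapsto\sum_{t_1<\dots<t_k}c_k(t_1,\dots,t_k)\prod_{l=1}^k\mathbb 1[p_{t_l}=r_l].$$
Since $\partial_lc_k=c_{k-1}$, each term $g(\sum_pY_p-1)g'$ is mapped to zero. Hence, for all $p_1,\dots,p_\tau\in\mathcal P$,
$$1=\sum_\pi\alpha_\pi\sum_{t_1<\dots<t_k}c_k(t_1,\dots,t_k)\prod_{l=1}^k\mathbb 1[\mathcal N_{i_l}(p_{t_l})=\nu_l], \tag{10}$$
where $\pi=((i_1,\nu_1),\dots,(i_k,\nu_k))$.

We realize each product in (10) by its own registers $\zeta_1,\dots,\zeta_{t_k}\in\mathbb R^q$. Put $t_0=0$ and $\zeta_{t_k+1}=v$. For $t_{l-1}<s\le t_l$, follower $i_l$ stores $\zeta_s$. With $\nu=\mathcal N_{i_l}(\sigma(t))$, it applies
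$$\zeta_s(t+1)=\begin{cases}S\zeta_s(t),&\nu=\emptyset,\\0,&s=t_l\text{ and }\nu\notin\{\emptyset,\nu_l\},\\S\zeta_{s+1}(t),&\text{otherwise.}\end{cases} \tag{11}$$
A register of another node is read only when $s=t_l$ and $\nu=\nu_l$, and that node is then a neighbor. Thus (11) has the form (3).

By Assumption 2, $\nu=\emptyset$ exactly when $\sigma(t)=0$. Once $\sigma$ has been nonzero at $\tau$ instants, we therefore have
$$\zeta_1(t)=\prod_{l=1}^k\mathbb 1[\mathcal N_{i_l}(p_{t_l})=\nu_l]\;v(t),$$
where $p_s$ is the $s$th most recent nonzero value of $\sigma$ before time $t$. Likewise, every register then equals $v(t)$ or $0$. Let $\eta_i$ combine the registers $\zeta_1$ with the coefficients in (10). Then $\eta_i(t)=v(t)$ from that time on. Doing this for every $i$ proves (b). $\Box$

**Corollary 1.** Under Assumption 1, if $n_0\le2$, then every $S$ has a finite-time observer over $\mathcal J$.

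*Proof:* Suppose first that at most one of the digraphs is rooted. Take a spanning tree with root $0$ in the rooted digraph if there is one, and in the union otherwise. Every signal in $\mathcal J$ activates each tree edge infinitely often. It suffices to let $\eta_i(t+1)=S\eta_j(t)$ when the parent $j$ of $i$ is a neighbor, and $\eta_i(t+1)=S\eta_i(t)$ otherwise.

Now suppose $\mathcal G_1$ and $\mathcal G_2$ are both rooted, so that $\mathcal A=\mathbb C[Y_1]$. If $\mathcal N_i(1)\ne\mathcal N_i(2)$, then repeating $i$ at the start of a route multiplies its weight by $Y_1$ or $1-Y_1$, as we choose. Hence $W_i$ is an ideal. Paths from the leader in the two digraphs give weights $Y_1^k$ and $(1-Y_1)^l$. These are coprime, so $1\in W_i$.

If $\mathcal N_i(1)=\mathcal N_i(2)=\nu$, then $Y_{i,\nu}=1$. Hence $W_i\supseteq W_j$ for each follower $j\in\nu$, and $1\in W_i$ if $0\in\nu$. Induction on the distance from the leader in $\mathcal G_1$ gives (7), and Theorem 2 applies. $\Box$

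### B. Adaptive Distributed Observer

The adaptive observer in [2] frees the followers from knowing $S$, at the price of nonlinear dynamics. We ask whether linear dynamics can do the same when there are no outages.

Let $\mathcal S$ be a set of $q\times q$ matrices. A *linear adaptive observer for $\mathcal S$* is a family of observers over $\mathcal C$, one for each $S\in\mathcal S$, that differ only in the gains $\Gamma_{i0}$ applied to $v$ and satisfy $\xi(t)\to0$ when $v=0$.

**Theorem 3.** Let Assumption 2 hold.

(i) If (7) holds, there is a finite-time linear adaptive observer for $\mathcal S=\mathbb R^{q\times q}$.

(ii) If (7) fails, the order of any linear adaptive observer for $\mathcal S$ is at least the number of distinct eigenvalues of modulus at least one among the matrices in $\mathcal S$. In particular, none exists for the set of planar rotations.

*Proof: Part (i).* Over $\mathcal C$, the first case of (11) never occurs and may be dropped. In the third case, replace $S$ by $I$ for $s<t_k$, and by $S^{t_k}$ for $s=t_k$. The value of $\zeta_1(t)$ for $t\ge\tau$ is unchanged.

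*Part (ii).* Choose $i$ with $1\notin W_i$, and a linear functional $\psi$ with $\psi(1)=1$ and $\psi(W_i)=0$. Since $\rho(\Phi_1)<1$, Lemmas 1 and 2 apply to each of the eigenvalues $\lambda$ in question. They give vectors $z_\lambda\in\mathbb C^d$ with
$$\Lambda_kz_\lambda=\lambda^kv_\lambda,\qquad \Lambda_k=\sum_{w\in\mathcal P^k}\psi(Y_w)\bar H_i\Phi_w,\qquad k\ge0.$$
The matrices $\Lambda_k$ do not depend on $S$. A finite relation $\sum\gamma_\lambda z_\lambda=0$ therefore implies $\sum\gamma_\lambda\lambda^kv_\lambda=0$ for all $k$. Since Vandermonde matrices with distinct nodes are invertible, every $\gamma_\lambda$ is zero. Thus the $z_\lambda$ are linearly independent. $\Box$

**Remark 1.** Part (ii) is a form of the internal model principle [17]. Here the internal model is forced by the switching. Over a single rooted digraph, part (i) shows that none is needed.

### C. Undecidability and the Order of Observers

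**Theorem 4.** From a two-counter machine $\mathcal M$ one can compute four rooted digraphs with the following properties.

(i) If $\mathcal M$ halts, then (7) holds, and every $S$ has a finite-time observer over $\mathcal J$. However, if $\rho(S)>1$, every observer for $S$ over $\mathcal J$ has order at least the largest value reached by a counter of $\mathcal M$.

(ii) If $\mathcal M$ does not halt, then (7) fails, and $S$ has an observer over $\mathcal J$ if and only if $\rho(S)\le1$. Even over $\mathcal C$, no observer exists if $\rho(S)>14$.

*Proof: The digraphs.* Take a nondeterministic automaton without empty moves for the language $\mathcal L$ of Lemma 4. We may assume that it has one initial state, named $1$, which no transition enters, and one accepting state, named $0$, which no transition leaves. Its states become nodes, with state $0$ as the leader.

Write $P=Y_1$, $Q=Y_2$ and $Z=Y_3$. Since $Y_4=1-P-Q-Z$, these three elements generate $\mathcal A$ freely. We add further followers, called *gates*. A gate of type $Y_p$ is *open* in $\mathcal G_p$ only, and a gate of type $1-Y_p$ is open in the other three digraphs. For each transition from a state $j$ to a state $j'$, add new chains of gates as follows.

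| Label | Chains of gate types | Sum of the products |
|---|---|---|
| $a$ | $(Z,P)$ | $ZP$ |
| $\bar a$ | $(Z,1-P)$ and $(1-Z)$ | $1-ZP$ |
| $b$ | $(Z,Q)$ | $ZQ$ |
| $\bar b$ | $(Z,1-Q)$ and $(1-Z)$ | $1-ZQ$ |

The edges are given by three rules.

- State $j$ always has the first gate of each of these chains as a neighbor.
- A gate has the next node of its chain as a neighbor exactly when it is open. The node after the last gate is $j'$.
- Every follower other than $1$ always has node $1$ as a neighbor.

Thus a state contributes the factor $1$ to the weight of a route. A gate of type $R$ contributes $R$ when open and $1-R$ when closed.

Since $\bar b\in\mathcal L$, there is a transition from $1$ to $0$ labeled $\bar b$. Its first chain is open in $\mathcal G_3$, and its second chain is open in the other digraphs. So node $1$, and hence every follower, is reachable from the leader in all four digraphs.

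*The halting case.* Substitute $a=ZP$ and $b=ZQ$. By the table, following an accepting run expresses each word of $\mathcal L$ as a sum of weights of routes from node $1$. If $\mathcal M$ halts, Lemma 4(i) gives $1\in W_1$. Every other follower $i$ always has node $1$ as a neighbor, and $\sum_\nu Y_{i,\nu}=1$. Hence $W_i\supseteq W_1$, so (7) holds and Theorem 2 gives the finite-time observers.

*An obstruction.* Let $\kappa$, $\mathcal F$, $\varepsilon$, $\mathbf a$ and $\mathbf b$ be as in Lemma 4(ii). Let $\mathcal A$ act on $\mathcal F\oplus\mathcal F$ by
$$P=\begin{bmatrix}\mathbf a&\mathbf a\\I-\mathbf a&I-\mathbf a\end{bmatrix},\qquad Q=\begin{bmatrix}\mathbf b&\mathbf b\\I-\mathbf b&I-\mathbf b\end{bmatrix},\qquad Z=\begin{bmatrix}I&0\\0&0\end{bmatrix}.$$
These three operators are idempotent. The five chain products $ZP$, $Z(1-P)$, $ZQ$, $Z(1-Q)$ and $1-Z$ preserve $\mathcal F\oplus0$. They act on it as $\mathbf a$, $I-\mathbf a$, $\mathbf b$, $I-\mathbf b$ and $0$, respectively.

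Take a route from node $1$ of length at most $\kappa$, and consider its part from the last visit to node $1$ onward. This part follows the chains of an accepting run, possibly staying at some nodes for several steps. The run spells a word of $\mathcal L$ of length at most $\kappa$.

During a stay at a gate of type $R$, each factor is $R$ or $1-R$. The last factor is $R$, because the route then moves along the chain. Since $R$ acts as an idempotent, the whole stay acts as $R$ or as $0$. Hence this part of the route acts on $\mathcal F\oplus0$ either as zero or as the spelled word evaluated at $(\mathbf a,\mathbf b)$. In both cases it annihilates $(\varepsilon,0)$. It is a right factor of the weight of the whole route, so that weight annihilates $(\varepsilon,0)$ as well.

For $g\in\mathcal A$, let $\psi(g)$ be the coefficient of $(\varepsilon,0)$ in $g\cdot(\varepsilon,0)$. We have shown that
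$$\psi(1)=1,\qquad\psi(W_1^\kappa)=0. \tag{12}$$
In the $\ell^1$ norm, $\|P\|,\|Q\|\le3$, $\|Z\|\le1$, and $\|(1-Z)-P-Q\|\le7$. Hence
$$\sum_{w\in\mathcal P^k}|\psi(Y_w)|\le14^k. \tag{13}$$

*The order bound.* Suppose some $S$ with $\rho(S)>1$ has an observer of order $d$ over $\mathcal J$. Then $1\in W_1^d$ by Theorem 2. If a counter exceeded $d$, then (12) with $\kappa=d$ would give a contradiction. This completes (i).

*The non-halting case.* Take $\kappa=\infty$. By (12), condition (7) fails. The claim about $\mathcal J$ follows from Theorem 2 and [2, Theorem 1].

Finally, consider an observer for $S$ over $\mathcal C$ and an eigenvalue $\lambda$ of $S$ with $|\lambda|>1$. Inequality (4) holds for all words over $\mathcal P$, so Lemma 1 applies. By (8) and (13),
$$|\lambda|^k\|v_\lambda\|\le14^k\,\|\bar H_1\|\,\|z\|\max_{w\in\mathcal P^k}\|\Phi_w\|.$$
Taking $k$th roots and using Proposition 1(ii) gives $|\lambda|\le14$. $\Box$

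**Corollary 2.** Given four rooted digraphs, the existence of each of the following is undecidable:

- an observer for the scalar $S=2$ over $\mathcal J$;
- an observer for the scalar $S=15$ over $\mathcal C$;
- a linear adaptive observer for the planar rotations.

Furthermore, no computable function of $N$ bounds the least order of the first observer in all cases where it exists.

*Proof:* For the digraphs of Theorem 4 we have $\mathcal C\subseteq\mathcal J$. By Theorems 3 and 4, each of the three observers exists if and only if $\mathcal M$ halts, so Proposition 1(iii) applies. A computable bound on the order would give a computable bound on the counters of every halting machine. Halting could then be decided by inspecting finitely many configurations. $\Box$

**Remark 2.** For $\rho(S)\le1$, observer (2) has order $Nq$ over every set of digraphs. The order bound in Theorem 4(i) holds for every $\rho(S)>1$. Thus an arbitrarily small exponential instability raises the worst-case order from linear in $N$ to beyond every computable bound.

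## IV. An Application

We now turn to the cooperative output regulation problem of [2]. We ask for a single control law for all signals in $\mathcal J$, which is what the solution in [2] provides when $\rho(S)\le1$.

### A. Problem Formulation

The followers are
$$x_i(t+1)=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+D_iu_i+F_iv,\qquad i=1,\dots,N. \tag{14}$$
A control law consists of a compensator with the state equation in (3), and inputs $u_i$ that are fixed linear functions of $x_i$ and $\xi_i$.

**Problem 1.** Find a control law such that, for all $\sigma\in\mathcal J$ and all initial conditions, every $e_i(t)$ tends to zero and the closed-loop state is bounded whenever $v$ is bounded.

**Assumption 3.** Each pair $(A_i,B_i)$ is stabilizable, and the regulator equations
$$X_iS=A_iX_i+B_iU_i+E_i,\qquad 0=C_iX_i+D_iU_i+F_i$$
have a solution $(X_i,U_i)$.

### B. Solvability of the Problem

**Theorem 5.** Let Assumption 2 hold.

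(i) If (7) holds, then Problem 1 is solvable under Assumption 3, with no restriction on $\rho(S)$.

(ii) If (7) fails, then Problem 1 is unsolvable for the followers $x_i(t+1)=u_i(t)$, $e_i=x_i-v$, whenever $\rho(S)>1$.

The followers in (ii) satisfy Assumption 3. For them, with $S=2$ and four rooted digraphs as the input, solvability of Problem 1 is undecidable.

*Proof: Part (i).* Use the observer built from (11). As in [2], let $u_i=K_ix_i+(U_i-K_iX_i)\eta_i$, where $A_i+B_iK_i$ is Schur. After a finite time, $\eta_i=v$ and every register equals $v$ or $0$. From then on, $\tilde x_i=x_i-X_iv$ satisfies
$$\tilde x_i(t+1)=(A_i+B_iK_i)\tilde x_i(t),\qquad e_i=(C_i+D_iK_i)\tilde x_i .$$
Both requirements of Problem 1 follow.

*Part (ii).* Under a control law that solves Problem 1, the states $\mathrm{col}(x_i,\xi_i)$ with outputs $\eta_i=x_i$ form an observer for $S$ over $\mathcal J$. This contradicts Theorem 2.

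These followers satisfy Assumption 3 with $X_i=I$ and $U_i=S$. For $S=2$, solvability is therefore equivalent to (7), which is undecidable by Theorem 4. $\Box$

## V. An Example

Let $N=2$, and consider the three spanning trees rooted at the leader:
$$\mathcal G_1:\ 0\to1\to2,\qquad \mathcal G_2:\ 0\to2\to1,\qquad \mathcal G_3:\ 1\leftarrow0\to2 .$$

First allow only $\mathcal G_1$, $\mathcal G_2$ and outages. Observer (2) with unit edge weights fails whenever $\rho(S)>1$. Indeed, if $\mathcal G_1$ alternates with outages of length $T$, the error of follower $1$ is multiplied by $S^{T+1}/2$ in each period. This diverges for large $T$ and a suitable initial error.

Corollary 1 nevertheless guarantees an observer. An explicit one gives follower $i$ two registers $r_i,\eta_i\in\mathbb R^q$, updated by
$$(r_i,\eta_i)(t+1)=\begin{cases}(Sr_i,\ S\eta_i),&\text{if } i \text{ has no neighbor},\\(Sv,\ Sv),&\text{if its neighbor is the leader},\\(0,\ S(r_1+r_2)),&\text{if its neighbor is the other follower}.\end{cases}$$
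Outside outages, exactly one follower hears the leader. Hence $r_1+r_2=v$ after the first instant without an outage, and $\eta_1=\eta_2=v$ after the second. This holds for every $S$.

Now also allow $\mathcal G_3$. The weight of every route ends with $Y_{1,\{0\}}=Y_1+Y_3$ or $Y_{2,\{0\}}=Y_2+Y_3$. The substitution $(Y_1,Y_2,Y_3)=(1,1,-1)$ respects $\sum_pY_p=1$ and sends both factors to zero. Therefore (7) fails.

Thus adding the digraph in which both followers hear the leader makes every exponentially unstable leader impossible to observe over $\mathcal J$. In particular, the condition $\rho(S)\le1$ in [2, Theorem 1] cannot be weakened by any observer of the form (3), already for two followers. By Theorem 3, these three digraphs also admit no linear adaptive observer for sinusoids of unknown frequency.

## VI. Conclusion

We have studied finite-order linear observers with gains determined by the current neighbor sets and with bounded free response. Over jointly connected networks with outages, such observers can handle either all leaders or exactly those with $\rho(S)\le1$. For rooted digraphs, the route condition separates the two cases. It always holds for two digraphs and is undecidable for four, where the required order has no computable bound. Two questions are not settled here: decidability for three rooted digraphs, and an exact condition when the individual digraphs need not be rooted.

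## Appendix

Digraphs have no self-loops. An edge $j\to i$ makes $j$ a neighbor of $i$. A node is reachable from another if a directed path leads to it from that node. A union of digraphs on the same nodes is formed by uniting their edge sets.

A two-counter machine has finitely many states, including an initial and a halting state, and two counters with values in $\mathbb Z^+$. In each non-halting state, the next transition is determined by which counters are zero. We assume that each transition changes the state and adds $\pm1$ to exactly one counter, never decrementing a zero counter. This can be arranged by inserting, through new states, an increment followed by a decrement. A language is regular if a finite automaton accepts it.
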